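# A Helly-type theorem and a sharp accuracy threshold for pseudomonotone quasi-equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extragradient methods for quasi-equilibrium problems usually require one point that solves infinitely many equilibrium problems with frozen constraints. We ask what follows if only every $m$ of these problems have a common solution in a bounded closed convex set $D$. We work under the usual pseudomonotonicity, convexity and weak continuity assumptions. If the solutions of the quasi-equilibrium problem in $D$ form a set of covering dimension at most $d$ in the weak topology, then $m=d+2$ forces a solution common to all frozen problems. This number is optimal for every $d$. For a weakly totally disconnected solution set and Lipschitz subgradients, pairs therefore suffice for weak convergence of an adaptive extragradient method. Without a bound on the dimension there is a sharp threshold. For the zero bifunction and Lipschitz constraint mappings on the unit ball of $\mathbb R^N$, residual $1/\sqrt m$ is reached in $m$ queries, whereas every smaller fixed residual needs $2^{\Omega(N)}$ queries, for a suitable Lipschitz constant independent of $N$.

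**Keywords:** Quasi-equilibrium problem, Helly-type theorem, covering dimension, extragradient method, query complexity

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, the mapping $T:C\to2^C$ has nonempty closed convex values, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The quasi-equilibrium problem reads

$$\text{(QEP)}\qquad\text{find }p\in T(p)\text{ with }f(p,y)\ge0\text{ for every }y\in T(p).$$

It covers quasi-variational inequalities and, for $f=0$, the fixed point problem for $T$. We denote its solution set by $\mathrm{Sol}$. Freezing the constraint at $z\in C$ gives an ordinary equilibrium problem, with solution set

$$S(z):=\{p\in T(z)\mid f(p,y)\ge0\ \ \forall y\in T(z)\}.$$

Thus $\mathrm{Sol}=\{p\mid p\in S(p)\}$.

The convergence theory of projection, extragradient and proximal methods [2–4] rests on the condition

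$$S^*:=\bigcap_{z\in C}S(z)\ne\emptyset.\tag{1}$$

The modified methods in [5, 6] also use global conditions of this type. Thang and Le [1] observed that their extragradient method needs only

$$T^*:=\bigcap_{k\ge0}S(x^k)\ne\emptyset,\tag{2}$$

where $\{x^k\}$ is the generated sequence. Under (2) its weak cluster points are solutions, and the whole sequence converges weakly if $f$ is strictly monotone.

Condition (2) refers to a run that is not known in advance. However, the first $m$ iterations of any run involve only $m$ frozen problems. This suggests the following condition on the data, relative to a nonempty bounded closed convex set $D\subset C$:

$$(H_m)\qquad D\cap S(z_1)\cap\dots\cap S(z_m)\ne\emptyset\quad\text{for all }z_1,\dots,z_m\in C.$$

Condition (1) implies every $(H_m)$, with $D$ a single point. Our question is: *how many frozen problems must share a solution?* In $\mathbb R^n$, Helly's theorem shows that $(H_{n+1})$ implies (1). In infinite dimensions it gives no bound. Under assumptions $(A_1)$–$(A_3)$ of Section 3, we prove the following.

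- **The dimension of the solution set replaces that of the space.** If $\dim(\mathrm{Sol}\cap D)\le d$ in the weak topology, then $(H_{d+2})$ implies (1) (Theorem 10). For instance, if (QEP) has countably many solutions, it is enough to check pairs. Under $(H_{d+1})$, condition (1) can fail and the method of [1] can cycle through non-solutions (Section 4.1).
- **Pairs can give convergence.** If $(H_2)$ holds, $\mathrm{Sol}$ is weakly totally disconnected and the subgradients are Lipschitz, then the method of [1] converges weakly from every starting point, without strict monotonicity (Theorem 13). For a one-dimensional solution set this fails even under (1) (Section 4.2).
- **In general, $(H_m)$ is worth exactly the accuracy $1/\sqrt m$.** For $f=0$ on the unit ball of $\mathbb R^N$, this residual takes $m$ queries. Any smaller one takes exponentially many, even for randomized algorithms and mappings whose Lipschitz constant does not depend on $N$ (Theorem 15).

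The result closest to Theorem 10 that we know is the overlap-Helly theorem of Holmsen and Hubard [8]; see also [9]. It concerns a finite family of compact convex sets, any $d+1$ of which meet. It says that every continuous map from the ambient Euclidean space to a $d$-dimensional complex has a fiber meeting all the sets. Our theorem restricts only the fixed point set, and it yields a common point. Lower bounds on the dimension of fixed point sets appear in [10–12], and theorems on common points of all values in [13, 14], under hypotheses of a different kind. Our proof uses the classical splitting of a cover into disjoint families [15], a device also used in [8]. The case $d=0$ was suggested by Browder's theorem on continua of fixed points [16].

The quantity $1/\sqrt m$ is that of the no-dimension Helly theorem [7], and reaching it is the routine half of Theorem 15. The new half is the lower bound. It amplifies Rubinstein's hardness result for Brouwer fixed points [17] from a small constant accuracy up to the exact threshold.

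Section 2 lists the tools, Section 3 proves the theorems, and Section 4 gives the examples.

## 2 Preliminaries

We write $B^n$ for the closed unit ball of $\mathbb R^n$, $d^H$ for the Hausdorff distance, and $P_Q$ for the projection onto a nonempty closed convex set $Q$.

**Definition 1** (i) The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

(ii) The mapping $T$ is *M-continuous* if the following hold whenever $x^k\rightharpoonup x$ in $C$:

- (C1) if $y^k\in T(x^k)$ and $y^k\rightharpoonup y$, then $y\in T(x)$;
- (C2) each $y\in T(x)$ is the strong limit of some $y^k\in T(x^k)$.

**Definition 2** (See [19].) The *multiplicity* of a cover is the largest number of its members that share a point. A compact Hausdorff space $K$ has $\dim K\le d$ if every finite open cover has a finite open refinement of multiplicity at most $d+1$.

A totally disconnected compact Hausdorff space has dimension at most $0$. A compact subset of $\mathbb R^m$ with empty interior has dimension at most $m-1$ [19]. For subsets of $\mathcal H$, dimension and connectedness always refer to the weak topology. Countable sets are totally disconnected in this topology.

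**Lemma 3** (See [20] for (i) and (ii), and [21] for (iii).)

*(i) (Eberlein–Šmulian) A bounded, weakly sequentially closed subset of a Hilbert space is weakly compact.*

*(ii) (Kakutani–Fan–Glicksberg) A multivalued self-mapping of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.*

*(iii) (Ostrowski) In a compact metric space, a sequence whose consecutive distances tend to zero has a connected set of cluster points.*

**Lemma 4** (See [1], Lemma 6.) *For $x\in\mathcal H$ and $z\in Q$,*

$$\langle x-P_Qx,z-P_Qx\rangle\le0,\qquad\|P_Qx-z\|^2\le\|x-z\|^2-\|x-P_Qx\|^2.$$

**Lemma 5** (See [17], Sections 3–4, and [18].) *There are constants $\varepsilon_0,\Lambda_0,c_0>0$ with the following property for all large $n$. Suppose that a randomized algorithm, given oracle access to any $\Lambda_0$-Lipschitz map $g:B^n\to B^n$, finds with probability at least $2/3$ a point $z$ with $\|g(z)-z\|\le\varepsilon_0$. Then it makes at least $2^{c_0n}$ queries in the worst case.*

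The references work on a cube with the normalized Euclidean norm. To pass to the ball, place a rescaled copy $Q$ of the cube in $B^n$ and replace $g$ by $g\circ P_Q$. This suffices because $\|g(P_Qz)-P_Qz\|\le\|g(P_Qz)-z\|$.

The next lemma follows from a standard net argument.

**Lemma 6** *For each integer $\ell\ge1$ and each $\delta\in(0,1/2)$ there is $M$ such that, whenever $N\ge Mn$, some $\ell$-linear map $A:(\mathbb R^{n+1})^\ell\to\mathbb R^N$ satisfies, for all arguments,*

$$\Big|\langle A(a_1,\dots,a_\ell),A(b_1,\dots,b_\ell)\rangle-\prod_j\langle a_j,b_j\rangle\Big|\le\delta\prod_j\|a_j\|\|b_j\|.\tag{3}$$

*Proof.* Take a $1/(4\ell)$-net of the unit sphere of $\mathbb R^{n+1}$ with at most $(1+8\ell)^{n+1}$ points. Form all $\ell$-fold tensor products of net points. The Johnson–Lindenstrauss lemma [22] gives a linear map of the tensor space into $\mathbb R^N$ that changes their inner products by at most $\delta/2$, provided $N\ge M(\ell,\delta)n$. Let $A$ be its composition with the tensor product.

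The difference in (3) is a $2\ell$-linear form $\Psi$. Replacing unit arguments by net points, one at a time, gives $\|\Psi\|\le\delta/2+\frac{2\ell}{4\ell}\|\Psi\|$. Hence $\|\Psi\|\le\delta$. □

## 3 Common solutions and projection algorithms for quasi-equilibrium problems

The following assumptions are in force throughout this section.

- $(A_1)$ $f$ is pseudomonotone and sequentially weakly upper semicontinuous on $C\times C$.
- $(A_2)$ $f(x,\cdot)$ is convex for every $x\in C$.
- $(A_3)$ $T$ is M-continuous.

Statements about Algorithm 1 need one more assumption. Put $\partial_2f(x,x):=\{u\mid\langle u,z-x\rangle\le f(x,z)\ \forall z\in C\}$.

- $(A_4)$ There are $L>0$ and nonempty sets $G(x)\subset\partial_2f(x,x)$ such that, for all $x,y\in C$ and $u\in G(x)$, some $v\in G(y)$ satisfies $\|u-v\|\le L\|x-y\|$.

The Lipschitz assumption of [1] implies $(A_4)$ with $G(x)=\partial_2f(x,x)$.

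**Algorithm 1** (Thang and Le [1]). Choose $x^0\in C$, $\lambda_0>0$, $\nu\in(0,1)$, $\gamma\in(0,2)$, and positive summable sequences $\{\rho_k\}$ and $\{\kappa_k\}$. Put $\gamma_k=\gamma+\kappa_k$. For $k=0,1,\dots$:

1. Pick $u^k\in G(x^k)$ and set $y^k=P_{T(x^k)}(x^k-\lambda_ku^k)$.
2. Pick $v^k\in G(y^k)$ with $\|u^k-v^k\|\le L\|x^k-y^k\|$.
3. Set $h^k=x^k-y^k-\lambda_k(u^k-v^k)$ and $\tau_k=\gamma_k|\langle x^k-y^k,h^k\rangle|/\|h^k\|^2$, with $\tau_k=0$ if $h^k=0$.
4. Set $x^{k+1}=P_{T(x^k)}(x^k-\tau_k\lambda_kv^k)$.
5. Set $\lambda_{k+1}=\min\{\nu\|x^k-y^k\|/\|u^k-v^k\|,\ \lambda_k+\rho_k\}$, reading the quotient as $+\infty$ if $u^k=v^k$.

**Remark 7** We omit the stopping tests of [1], since $u^k=0$ or $v^k=0$ does not certify that $x^k\in T(x^k)$. For $f=0$ and $G(x)=\{0\}$, the algorithm becomes $x^{k+1}=P_{T(x^k)}x^k$. The same iterates arise with nonzero subgradients on $C\times\mathbb R$, with constraint $T(x)\times\{0\}$ and bifunction $f((x,s),(y,t))=t-s$. So the phenomena in Section 4 do not depend on this omission.

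**Lemma 8** *Each $S(z)$ is closed and convex. If $z^k\rightharpoonup z$, $p^k\rightharpoonup p$ and $p^k\in S(z^k)$, then $p\in S(z)$.*

*Proof.* We start with the second claim. By (C1), $p\in T(z)$. Given $y\in T(z)$, use (C2) to choose $y^k\in T(z^k)$ with $y^k\to y$. Then $f(p,y)\ge\limsup f(p^k,y^k)\ge0$. Taking $z^k=z$ shows that $S(z)$ is closed.

By pseudomonotonicity, $S(z)$ is contained in the convex set $\{p\in T(z)\mid f(y,p)\le0\ \forall y\in T(z)\}$. Conversely, let $p$ lie in this set, let $y\in T(z)$, and put $y_t=(1-t)p+ty$ for $0<t<1$. Then

$$0=f(y_t,y_t)\le(1-t)f(y_t,p)+tf(y_t,y)\le tf(y_t,y).$$

Dividing by $t$ and letting $t\downarrow0$ gives $f(p,y)\ge0$. So the two sets coincide. □

Put $K:=\mathrm{Sol}\cap D$. By Lemmas 8 and 3(i), $K$ is weakly compact. The key observation is that the points $z_i$ in $(H_m)$ may depend continuously on the unknown solution.

**Lemma 9** *Assume $(H_m)$. Let $g_1,\dots,g_{m-1}:D\to C$ be continuous from the weak to the norm topology. Then some $y\in K$ satisfies $y\in S(g_r(y))$ for $r=1,\dots,m-1$. In particular, $K\neq\emptyset$.*

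*Proof.* For $y\in D$, set

$$\Phi(y):=D\cap S(y)\cap S(g_1(y))\cap\dots\cap S(g_{m-1}(y)).$$

This set is nonempty by $(H_m)$ and convex by Lemma 8. The graph of $\Phi$ is bounded and weakly sequentially closed, hence weakly compact. Lemma 3(ii) gives $y\in\Phi(y)$. □

We can now prove the main result.

**Theorem 10** *Assume $(A_1)$–$(A_3)$ and $(H_{d+2})$ for some integer $d\ge0$.*

*(i) Every finite cover of $K$ by relatively weakly open sets, of multiplicity at most $d+1$, has a member that meets $S(z)$ for every $z\in C$.*

*(ii) If $\dim K\le d$, then $S^*\cap D\ne\emptyset$.*

*Proof.* (i) Let $\{U_i\}_{i\in I}$ be such a cover. Suppose that for each $i$ there is $z_i\in C$ with

$$U_i\cap S(z_i)=\emptyset.\tag{4}$$

Choose weakly continuous functions $\varphi_i:K\to[0,1]$ with sum $1$ such that $\varphi_i=0$ outside $U_i$. Put $\eta=(d+1)^{-2}$. For nonempty $\sigma\subset I$ with $|\sigma|\le d+1$, define the weakly closed set

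$$F_\sigma:=\Big\{y\in K\ \Big|\ \min_{i\in\sigma}\varphi_i(y)\ge\eta+\max_{j\notin\sigma}\varphi_j(y)\Big\},$$

where an empty maximum is $0$. Clearly $F_\sigma\subset U_i$ for every $i\in\sigma$.

These sets cover $K$. Indeed, order the numbers $\varphi_i(y)$ as $t_1\ge t_2\ge\cdots$, padding with zeros. The multiplicity bound gives $t_{d+2}=0$ and $t_1\ge1/(d+1)$. Hence $t_r-t_{r+1}\ge\eta$ for some $r\le d+1$. Then $y\in F_\sigma$, where $\sigma$ indexes the $r$ largest values.

If $\sigma\ne\sigma'$ and $|\sigma|=|\sigma'|$, then $F_\sigma\cap F_{\sigma'}=\emptyset$. To see this, take $i\in\sigma\setminus\sigma'$ and $j\in\sigma'\setminus\sigma$. A common point would satisfy both $\varphi_i\ge\varphi_j+\eta$ and $\varphi_j\ge\varphi_i+\eta$.

Fix an index $i(\sigma)\in\sigma$ for each $\sigma$. For $r=1,\dots,d+1$, define

$$g_r:=z_{i(\sigma)}\quad\text{on }F_\sigma,\qquad|\sigma|=r.$$

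By disjointness, $g_r$ is continuous on a closed subset of the weakly compact space $D$. Use Tietze's theorem to extend it to $D$, with values in the finite-dimensional span of the $z_i$. Then compose with the projection onto $\operatorname{conv}\{z_i\}\subset C$. The resulting map, still denoted by $g_r$, is weak-to-norm continuous and keeps the prescribed values.

Lemma 9 with $m=d+2$ gives $y\in K$ such that $y\in S(g_r(y))$ for all $r$. Choose $\sigma$ with $y\in F_\sigma$ and take $r=|\sigma|$. Then $y\in U_{i(\sigma)}\cap S(z_{i(\sigma)})$, contradicting (4).

(ii) Suppose $S^*\cap D=\emptyset$. Then the relatively weakly open sets $K\setminus S(z)$, $z\in C$, cover $K$. Take a finite subcover and refine it to multiplicity at most $d+1$. Each member of the refinement misses some $S(z)$, contrary to (i). □

**Remark 11** (i) The proof uses only the conclusions of Lemma 8. Theorem 10 therefore holds for any mapping $S:C\to2^C$ with convex values and weakly sequentially closed graph, with $K$ its set of fixed points in $D$.

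(ii) Part (i) gives a stable version of part (ii). If $(H_{d+2})$ holds and $K$ has a cover as in (i) by sets of diameter at most $\delta$, then some solution lies within distance $\delta$ of every $S(z)$.

The next estimate is Lemma 13 of [1], localized to one step, with a better constant and one more term retained.

**Lemma 12** *In Algorithm 1, suppose that $\gamma_k\le2$ and $\lambda_k\|u^k-v^k\|\le\theta\|x^k-y^k\|$ with $0\le\theta<1$. Then, for every $p\in S(x^k)$,*

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-\|x^k-x^{k+1}-\tau_kh^k\|^2-\gamma_k(2-\gamma_k)(1-\theta^2)\|x^k-y^k\|^2.\tag{5}$$

*Proof.* We drop the index $k$, except on $\gamma_k$, and write $x^+=x^{k+1}$ and $e=x-y$. If $e=0$, then $h=0$ and $x^+=x$, so (5) holds.

Let $e\ne0$. From $\|h-e\|\le\theta\|e\|$ we get $h\neq0$ and

$$2\langle e,h\rangle\ge\|h\|^2+(1-\theta^2)\|e\|^2\ge2\sqrt{1-\theta^2}\,\|h\|\|e\|.\tag{6}$$

Since $x-\lambda u-y=h-\lambda v$, Lemma 4 gives

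$$\langle h,z-y\rangle\le\lambda\langle v,z-y\rangle\le\lambda f(y,z)\qquad\forall z\in T(x).\tag{7}$$

This also holds when $e=0$. Next, $f(p,y)\ge0$ implies $\langle v,p-y\rangle\le f(y,p)\le0$. Together with (7) at $z=x^+$, this yields $\lambda\langle v,p-x^+\rangle\le\langle h,y-x^+\rangle$. By Lemma 4 again,

$$\begin{aligned}\|x^+-p\|^2&\le\|x-p\|^2-\|x-x^+\|^2+2\tau\lambda\langle v,p-x^+\rangle\\&\le\|x-p\|^2-\|x-x^+\|^2+2\tau\langle h,x-x^+\rangle-2\tau\langle h,e\rangle\\&=\|x-p\|^2-\|x-x^+-\tau h\|^2-\gamma_k(2-\gamma_k)\frac{\langle e,h\rangle^2}{\|h\|^2}.\end{aligned}$$

Now apply (6). □

**Theorem 13** *Assume $(A_1)$–$(A_4)$, $(H_{d+2})$ and $\dim K\le d$. Then every run of Algorithm 1 is bounded and satisfies (2), and its weak cluster points form a connected subset of $\mathrm{Sol}$. In particular, under $(A_1)$–$(A_4)$ and $(H_2)$, if $\mathrm{Sol}$ is totally disconnected, then every run converges weakly to a solution.*

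*Proof.* Theorem 10 provides $p\in S^*\subset T^*$.

By induction, $\lambda_k\ge\min\{\lambda_0,\nu/L\}$. The sequence $\lambda_k+\sum_{i\ge k}\rho_i$ is nonincreasing, so $\lambda_k$ has a positive limit. Since $\lambda_{k+1}\|u^k-v^k\|\le\nu\|x^k-y^k\|$ and $\gamma_k\to\gamma$, Lemma 12 applies for all large $k$ with $\theta=(1+\nu)/2$.

It follows that $\{x^k\}$ is bounded and that both subtracted terms in (5) tend to zero. For large $k$, both $\|h^k\|$ and $\tau_k\|h^k\|$ are at most $2\|x^k-y^k\|$. Hence

$$\|x^k-y^k\|\to0,\qquad\|h^k\|\to0,\qquad\|x^{k+1}-x^k\|\to0.$$

Let $x^{k_i}\rightharpoonup q$. Then $y^{k_i}\rightharpoonup q$, and $q\in T(q)$ by (C1). For $z\in T(q)$, choose $z^i\in T(x^{k_i})$ with $z^i\to z$. By (7) and $(A_1)$,

$$f(q,z)\ge\limsup_i f(y^{k_i},z^i)\ge\lim_i\lambda_{k_i}^{-1}\langle h^{k_i},z^i-y^{k_i}\rangle=0.$$

Thus $q\in\mathrm{Sol}$.

Finally, let $\{e_j\}_{j\ge1}$ be an orthonormal basis of the closed span of the iterates. On a closed ball of that span, the metric $\sum_j2^{-j}|\langle x-x',e_j\rangle|$ induces the weak topology and is at most $\|x-x'\|$. By Lemma 3(iii), the set of weak cluster points is connected. If $\mathrm{Sol}$ is totally disconnected, then $\dim K\le0$ and this set is a single point. □

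We now drop the restriction on the solution set. The upper bound is obtained by choosing the comparison point after the run.

**Proposition 14** *Assume $(A_1)$–$(A_3)$ and $(H_m)$. Let $x^0\in C$ satisfy $\|p-x^0\|\le R$ for all $p\in D$.*

*(i) The iteration $x^{k+1}=P_{S(x^k)}x^k$ satisfies $\min_{k<m}\operatorname{dist}(x^k,S(x^k))\le R/\sqrt m$.*

*(ii) Assume also $(A_4)$, $L(\lambda_0+\sum_k\rho_k)\le\nu$, and $\gamma_k(2-\gamma_k)\ge c>0$ for all $k$. Then Algorithm 1 satisfies*

$$\min_{k<m}\|x^k-y^k\|\le\frac R{\sqrt{c(1-\nu^2)m}}.$$

*Proof.* In either case, choose $p\in D\cap S(x^0)\cap\dots\cap S(x^{m-1})$. For (i), sum the second inequality of Lemma 4 over $k<m$. For (ii), note that $\lambda_kL\le\nu$, and sum (5) with $\theta=\nu$. □

To show that $R/\sqrt m$ is the true barrier, it suffices to take $f=0$, so that $S=T$. Let $\mathcal T(N,m,\Lambda)$ be the class of mappings $T:B^N\to2^{B^N}$ with closed convex values, any $m$ of which meet, such that

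$$d^H(T(x),T(x'))\le\Lambda\|x-x'\|.$$

These problems satisfy $(A_1)$–$(A_4)$ and $(H_m)$ with $C=D=B^N$, and they have solutions by Lemma 9. A *query* at $x$ reveals the whole set $T(x)$. An *$\varepsilon$-solution* is a point $x\in B^N$ with $\operatorname{dist}(x,T(x))\le\varepsilon$.

**Theorem 15** *Fix an integer $m\ge1$ and $\varepsilon>0$.*

*(i) If $\varepsilon\ge1/\sqrt m$, then for all $N$ and $\Lambda$, Algorithm 1 with $x^0=0$ and $G\equiv\{0\}$ finds an $\varepsilon$-solution for every $T\in\mathcal T(N,m,\Lambda)$ within $m$ queries.*

*(ii) If $\varepsilon<1/\sqrt m$, there are $\Lambda,c>0$, depending only on $m$ and $\varepsilon$, such that the following holds for all large $N$. Any randomized algorithm that finds an $\varepsilon$-solution for every $T\in\mathcal T(N,m,\Lambda)$ with probability at least $2/3$ makes at least $2^{cN}$ queries in the worst case.*

*Proof.* Part (i) follows from Remark 7 and Proposition 14(i).

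For (ii), choose $\delta\in(0,1/(2m))$ and an integer $\ell\ge1$ such that

$$\beta:=\sqrt{1/m-2\delta}>\varepsilon+8\delta,\qquad2^{-\ell/2}\le\delta.$$

Take $M$ from Lemma 6, put $n=\lfloor N/M\rfloor$, and fix a map $A$ satisfying (3). Its multilinear norm is at most $2$. Given $g$ as in Lemma 5, we construct a mapping $T$ whose values are caps of the ball.

*Step 1: construction.* For $a\in\mathbb R^n$, put

$$z(a):=P_{B^n}(a/\delta),\qquad W(a):=P_{B^n}\Big(\frac{g(z(a))-a/\delta}{\varepsilon_0}\Big).$$

The map $W$ is Lipschitz with constant $(\Lambda_0+1)/(\delta\varepsilon_0)$. Since $W(a)$ is a positive multiple of $g(z(a))-a/\delta$, we have

$$\langle W(a),a\rangle\le\delta\langle W(a),g(z(a))\rangle\le\delta.\tag{8}$$

Since $g(z(a))\in B^n$, Lemma 4 gives

$$\|W(a)\|<1\ \Longrightarrow\ \|g(z(a))-z(a)\|\le\|g(z(a))-a/\delta\|<\varepsilon_0.\tag{9}$$

Write $o=(1,0)\in\mathbb R\times\mathbb R^n$. For $x\in B^N$, define vectors $a_j=a_j(x)\in\mathbb R^n$ and unit vectors $b_j=b_j(x)\in\mathbb R^{n+1}$, successively for $j=1,\dots,\ell$, by

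$$\langle a_j,w\rangle=\langle x,A(b_1,\dots,b_{j-1},(0,w),o,\dots,o)\rangle\quad\forall w\in\mathbb R^n,$$

$$b_j=\frac{(1,W(a_j))}{\sqrt{1+\|W(a_j)\|^2}}.$$

Put $E(x)=A(b_1,\dots,b_\ell)$. By (3), $\|E(x)\|^2\ge1/2$. Define

$$e(x):=\frac{E(x)}{\|E(x)\|},\qquad T(x):=\{y\in B^N\mid\langle y,e(x)\rangle\ge\beta\}.$$

One query to $T$ can be answered with $\ell$ queries to $g$.

*Step 2: $T$ is Lipschitz.* Multilinearity gives

$$\|a_j(x)-a_j(x')\|\le2\|x-x'\|+2\sum_{i<j}\|b_i(x)-b_i(x')\|.$$

The vector $b_j$ is the projection of $(1,W(a_j))$ onto $B^{n+1}$, so

$$\|b_j(x)-b_j(x')\|\le\|W(a_j(x))-W(a_j(x'))\|.$$

By induction, all $b_j$ are Lipschitz, and hence so are $E$ and $e$. The Lipschitz constant $\Lambda$ obtained for $e$ depends only on $\delta,\ell,\varepsilon_0,\Lambda_0$.

A plane rotation $U$ taking $e(x)$ to $e(x')$ in a plane containing both maps $T(x)$ onto $T(x')$. It satisfies $\|U-I\|=\|e(x)-e(x')\|$. Hence $d^H(T(x),T(x'))\le\Lambda\|x-x'\|$.

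*Step 3: any $m$ values meet.* Since $W$ takes values in $B^n$, we have $\langle b_j(x),b_j(x')\rangle\ge0$ for all $x,x'$. By (3), $\langle E(x),E(x')\rangle\ge-\delta$, and so $\langle e(x),e(x')\rangle\ge-2\delta$.

Given $x_1,\dots,x_m\in B^N$, let $q=\sum_it_ie(x_i)$ be the point of least norm in the convex hull of the $e(x_i)$. Then

$$\|q\|^2\ge\sum_it_i^2-2\delta\ge\beta^2.$$

Lemma 4 gives $\langle q,e(x_i)\rangle\ge\|q\|^2$. Thus $q/\|q\|\in T(x_i)$ for every $i$, and $T\in\mathcal T(N,m,\Lambda)$.

*Step 4: decoding.* Let $x\in B^N$, and suppose that $\|W(a_j)\|=1$ for all $j$. Put

$$s_j:=\langle x,A(b_1,\dots,b_j,o,\dots,o)\rangle,\qquad0\le j\le\ell.$$

Then $s_0\le2$. By multilinearity and (8),

$$s_j=\frac{s_{j-1}+\langle a_j,W(a_j)\rangle}{\sqrt2}\le\frac{s_{j-1}+\delta}{\sqrt2}.$$

Hence $s_\ell\le2\cdot2^{-\ell/2}+\delta/(\sqrt2-1)\le5\delta$, and $\langle x,e(x)\rangle\le8\delta$. It follows that

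$$\operatorname{dist}(x,T(x))\ge\beta-8\delta>\varepsilon.$$

Therefore every $\varepsilon$-solution has an index $j$ with $\|W(a_j)\|<1$. By (9), $z(a_j)$ solves the problem in Lemma 5.

An algorithm making $J$ queries to $T$ thus yields one making at most $\ell(J+1)$ queries to $g$, with at least the same success probability. Lemma 5 gives $\ell(J+1)\ge2^{c_0\lfloor N/M\rfloor}$, which proves (ii). □

**Remark 16** (i) The residual $\operatorname{dist}(x,T(x))$ is $(1+\Lambda)$-Lipschitz and vanishes somewhere. Searching a net therefore takes at most $(1+2(1+\Lambda)/\varepsilon)^N$ queries. So the complexity in Theorem 15(ii) is $2^{\Theta(N)}$.

(ii) For $m\ge2$, the hardness comes entirely from problems with many solutions. If $T\in\mathcal T(N,m,\Lambda)$ and $\dim\mathrm{Sol}\le m-2$, then Theorem 10 gives $(H_{m'})$ for every $m'$. Hence $\lceil\varepsilon^{-2}\rceil$ queries suffice for every $\varepsilon>0$.

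## 4 Examples

In both examples, $C$ is a Euclidean space, $f=0$ and $G\equiv\{0\}$. Assumptions $(A_1)$–$(A_4)$ hold, and Algorithm 1 is the iteration $x^{k+1}=P_{T(x^k)}x^k$.

### 4.1 Example 1: the number $d+2$ is optimal

Let $d\ge0$, $m=d+1$ and $C=\mathbb R^m$. Put

$$q_y(t):=t^m+y_mt^{m-1}+\dots+y_2t+y_1,\qquad Z_t:=\{y\in\mathbb R^m\mid q_y(t)=0\}.$$

The hyperplane $Z_t$ has normal $(1,t,\dots,t^{m-1})$ and varies continuously with $t$. No $m+1$ distinct such hyperplanes meet, since $q_y$ has at most $m$ roots.

Let $\omega:\mathbb R^m\to[-1,1]$ be real analytic and nonconstant, and set $T(x)=Z_{\omega(x)}$. Then $S^*=\emptyset$, because $\omega$ takes infinitely many values. On the other hand, the coefficients of $\prod_{i=1}^m(t-\omega(z_i))$ give a common point of $T(z_1),\dots,T(z_m)$. So $(H_{d+1})$ holds with $D=[-2^m,2^m]^m$.

The set $\mathrm{Sol}$ is the zero set of the analytic function $x\mapsto q_x(\omega(x))$, which is positive at $(2,0,\dots,0)$. Hence $\mathrm{Sol}$ has empty interior and $\dim K\le d$. Thus $(H_{d+2})$ cannot be replaced by $(H_{d+1})$ in Theorem 10.

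A suitable $\omega$ also makes the algorithm fail. Fix distinct $t_0,\dots,t_m\in(-1,1)$ and consider $P_{Z_{t_m}}\circ\dots\circ P_{Z_{t_0}}$. A vector whose norm is preserved by the linear part of this map is orthogonal to all the normals, and these span $\mathbb R^m$. So the map is a strict contraction.

Its fixed point generates a closed walk of projections. The walk is not stationary, since the hyperplanes have no common point. Delete the null steps and extract a simple cycle. This gives distinct points $z^0,\dots,z^{r-1}$, with $r\ge2$, and parameters $s_j\in\{t_0,\dots,t_m\}$ such that

$$z^{j+1}=P_{Z_{s_j}}z^j\ne z^j\qquad(j\bmod r).$$

Choose a polynomial $\psi$ with $\psi(z^j)=\arcsin s_j$, and put $\omega=\sin\psi$. This function is nonconstant, because $z^1\in Z_{s_0}\setminus Z_{s_1}$. Started at $z^0$, Algorithm 1 runs through the cycle forever, and no point of the cycle is a solution. So Theorem 13 also fails under $(H_{d+1})$.

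### 4.2 Example 2: nonconvergence with a one-dimensional solution set

This is a spiral construction in the spirit of Bauschke and Noll [23]. Identify $\mathbb R^2$ with $\mathbb C$. Put $\alpha(x)=\min\{|x|-1,1\}$, and let $T(x)$ be the segment $[0,e^{i\alpha(x)}x]$. Then $S^*=\{0\}$, and $\mathrm{Sol}$ consists of the origin and the unit circle. The iteration is

$$x^{k+1}=\cos(\alpha_k)\,e^{i\alpha_k}x^k,\qquad\alpha_k:=\alpha(x^k).$$

Start at $x^0=3/2$. By induction, $0<\alpha_k\le1/2$ and

$$\alpha_{k+1}=\alpha_k-(1+\alpha_k)(1-\cos\alpha_k)\in[\alpha_k(1-\alpha_k),\alpha_k).$$

Passing to the limit in the recursion shows that $\alpha_k\to0$. If $\sum_k\alpha_k$ were finite, then $\alpha_k\ge\alpha_0\prod_{j\ge0}(1-\alpha_j)>0$ for all $k$, a contradiction.

Thus $|x^k|\to1$, while the argument of $x^k$ increases to infinity in steps tending to zero. Every point of the unit circle is a cluster point. Hence neither (1) nor (2) alone implies convergence of the whole sequence, and the last assertion of Theorem 13 does not extend to solution sets of dimension one.
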